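# Leaky ReLU Networks Need One More Hidden Unit to Double the Components of a Decision Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Mukkamala and Hein showed that pyramidal leaky ReLU networks with full-rank weights and width at most the input dimension $d$ have connected decision regions. We ask how much disconnectedness each further hidden unit can add. Consider a ReLU or leaky ReLU network of any depth with $m$ classes, $d+k$ hidden units in total and a first layer of rank $d$. We prove that a decision region has at most $2^{k+m-1}$ components, and that each of its Betti numbers is bounded independently of $d$. The doubling is attained: if $N\ge2$ is a power of two and $d\ge N+m-3$, the least number of leaky ReLU units that produce $N$ bounded components is exactly $d+\max\{1,\log_2N-m+3\}$. For two classes and one hidden layer, we compute the homology of a decision region from a polytope of dimension at most $k$. For sigmoid, ELU and softplus networks the number of components has no such dimension-free bound.

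## 1 Introduction

The size of a classifier has to be chosen before the shape of the classes is known. Universal approximation (Cybenko, 1989) guarantees that some size is enough, but it does not say what a given number of hidden units can do. The topology of the decision regions offers a way to make this question precise.

Much of the existing work concerns networks that are large compared with their input. Montúfar et al. (2014) showed that the number of linear regions can grow exponentially with depth. Bianchini & Scarselli (2014) proposed the Betti numbers of a decision region as a measure of expressivity. Ergen & Grillo (2024) gave lower and upper bounds on them for ReLU networks. Their upper bounds rest on counting linear regions, of which a single layer of width $d$ already has $2^d$. For a generic binary network with one layer of width $d+k$, one can instead count the $\binom{d+k}{k}$ vertices of its hyperplane arrangement, in the spirit of the Morse theory of Grigsby et al. (2022). This number still grows with $d$.

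A second line of work concerns narrow networks. Nguyen et al. (2018, Theorem 3.10) proved that a leaky ReLU network with widths $d\ge n_1\ge n_2\ge\dots$ and full-rank hidden weight matrices has connected decision regions. They also showed that width $d+1$ can give disconnected ones. Binary ReLU classifiers of width at most $d$ have no bounded components (Hanin & Sellke, 2017; Johnson, 2019; Beise et al., 2021). The result closest to ours is due to Grigsby & Lindsey (2022, Theorem 6): a generic binary ReLU network with one hidden layer of width $d+1$ has at most one bounded component in each decision region. We know of no dimension-free bound beyond that width.

In this paper we ask what happens after the threshold of Nguyen et al. is crossed: **how many components can $k$ units beyond the input dimension create?** Each such unit, and likewise each class, is worth a factor of two, whatever the dimension and the depth. On $\mathbb R^{784}$, for example, a binary classifier needs exactly $794$ hidden units to produce $512$ bounded components. We also bound every Betti number independently of $d$. For two classes and one hidden layer, the largest number of bounded components over all $d$ is exactly $2^{k-1}$, and the largest sum of all Betti numbers has order $d^{\lfloor k/2\rfloor}$. As a guideline, a class with $N$ separate bounded pieces calls for about $\log_2N$ units beyond the input dimension when the number of classes is fixed.

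Measuring complexity by the excess over the dimension is an idea from fewnomial theory (Bihan & Sottile, 2007). Our counting arguments use the proof of Kraft's inequality (Kraft, 1949), the bases and violated constraints of LP-type problems (Matoušek et al., 1996), and the skew form of Bollobás's theorem. Our duality is a homotopy version of the duality of Toland (1978) for differences of convex functions.

## 2 Feedforward Neural Networks

A network has input dimension $n_0=d$, hidden widths $n_1,\dots,n_{L-1}$ with $L\ge2$, and $n_L=m\ge2$ outputs. With weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$ and biases $b_l\in\mathbb R^{n_l}$, it computes
$$y^{(1)}=W_1^Tx+b_1,\qquad y^{(l)}=W_l^T\sigma(y^{(l-1)})+b_l\quad(2\le l\le L).$$
The entries of $y^{(L)}$ are the class scores. We write $n=n_1+\dots+n_{L-1}$ for the number of hidden units, and $y(x)=(y^{(1)},\dots,y^{(L-1)})\in\mathbb R^n$ for their pre-activations.

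Except in Section 4.2, the activation is $\sigma(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$, applied entrywise. This is ReLU for $\alpha=0$ and leaky ReLU otherwise. With $t^\pm=\max\{\pm t,0\}$ we have
$$t=t^+-t^-,\qquad \sigma(t)=t^+-\alpha t^-,\qquad \sigma(t)-t=(1-\alpha)t^-. \tag{1}$$
We make no genericity assumption on the weights.

## 3 Components and Holes of Decision Regions

We first bound the number of components for all depths and show that the bound can be matched. We then treat the higher Betti numbers, and finally give sharper results for two classes and one hidden layer.

### 3.1 Preliminary technical results

**Definition 3.1 (Decision region, excess).** The decision region of the first class is
$$C=\{x\in\mathbb R^d: y^{(L)}_1(x)>y^{(L)}_i(x)\text{ for all }i\ne1\}.$$
The *excess* of the network is $k=n-\operatorname{rank}W_1$. We put $D=k+m-1$.

By symmetry it suffices to study $C$. If $\operatorname{rank}W_1<d$, every component of $C$ contains a line. So $k=n-d$ whenever $C$ has a bounded component. We write $\beta_j$ for the rank of the $j$-th integral homology group, so that $\beta_0$ counts components.

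**Definition 3.2 (Pattern, conflict).** A *pattern* is a subset $F\subseteq\{\pm1,\dots,\pm n\}$ that contains no pair $i,-i$. The pattern of $y\in\mathbb R^n$ is $\operatorname{sp}(y)=\{\operatorname{sign}(y_i)\,i:y_i\ne0\}$. Let $O_F=\{y:\operatorname{sp}(y)\subseteq F\}$. The *orthants* are the closed sets $O_F$ with $|F|=n$. Two vectors *conflict* if no orthant contains both.

The next two facts are standard, and their short proofs are in the appendix.

**Proposition 3.3.** *If $N$ vectors in $\mathbb R^n$ conflict pairwise and each has at most $s$ nonzero entries, then $N\le2^s$. The inequality is strict if some orthant contains none of them.*

**Proposition 3.4.** *Let $U\subseteq\mathbb R^a\times\mathbb R^b$ be open, and suppose its projection to $\mathbb R^a$ has convex fibres. Then $U$ is homotopy equivalent to its image.*

We also use the following published results.

- **Skew Bollobás theorem** (Frankl, 1982; Kalai, 1984). Let $(B_i,\Gamma_i)_{i=1}^N$ be pairs of sets with $|B_i|\le a$, $|\Gamma_i|\le b$, $B_i\cap\Gamma_i=\emptyset$, and $B_i\cap\Gamma_l\neq\emptyset$ for $i<l$. Then $N\le\binom{a+b}{a}$.
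- **Nerve theorem** (Björner, 1995). If a compact polyhedron is covered by finitely many subpolyhedra whose nonempty intersections are contractible, it is homotopy equivalent to the nerve of the cover.
- **Alexander duality** (Spanier, 1966). If $Z\subseteq S^r$ is nonempty, compact and locally contractible, then $\tilde H_j(S^r\setminus Z)\cong\tilde H^{r-1-j}(Z)$ for $j\ge0$.
- **Vietoris–Begle theorem** (Spanier, 1966). A continuous surjection of compact polyhedra with convex fibres induces isomorphisms in cohomology.
- **Upper bound theorem** (McMullen, 1970). For fixed $k$, a polytope of dimension at most $k$ with at most $\nu$ facets has $O(\nu^{\lfloor k/2\rfloor})$ faces.

Our starting point is that only $D$ conditions are needed to describe $C$ in the space of pre-activations.

**Proposition 3.5.** *There are vectors $A_{\pm1},\dots,A_{\pm n}\in\mathbb R^D$, $e\in\mathbb R^k$ and $e'\in\mathbb R^{m-1}$ such that $X:=y(C)$ equals $\Phi^{-1}(V)$, where*
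$$\Phi(y)=\sum_{i=1}^n\big(y_i^+A_i+y_i^-A_{-i}\big),\qquad V=\{e\}\times\big(e'+(0,\infty)^{m-1}\big).$$
*The set $C$ is homeomorphic to $X\times\ker W_1^T$. For each orthant $O$, both $X\cap O$ and $\{x\in C:y(x)\in O\}$ are convex.*

*Proof.* A vector belongs to $y(\mathbb R^d)$ exactly when
$$\langle\lambda,y^{(1)}\rangle=\langle\lambda,b_1\rangle,\qquad y^{(l)}-W_l^T\sigma(y^{(l-1)})=b_l\quad(2\le l\le L-1), \tag{2}$$
where $\lambda$ runs over a basis of $\ker W_1$. These are $k$ scalar equations. Membership in $X$ adds $m-1$ strict inequalities that are affine in $\sigma(y)$. By (1), all $D$ conditions have the stated form.

A solution of (2) is determined continuously by $y^{(1)}$, which gives the homeomorphism. Since $\Phi$ is linear on $O$, the set $X\cap O$ is convex. The last set is obtained by projecting $X\cap O$ to the coordinates $y^{(1)}$ and taking an affine pre-image. ∎

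The key lemma says that every component contains a point at which almost all hidden units vanish.

**Lemma 3.6.** *For every $y\in X$ there is a point $y'$ in the same component of $X$ with $\operatorname{sp}(y')\subseteq\operatorname{sp}(y)$ and at most $D$ nonzero entries. If the component is bounded, $D$ can be replaced by $D-1$.*

*Proof.* Among the points of $X$ with pattern contained in $\operatorname{sp}(y)$, choose $y'$ with the fewest nonzero entries. It shares an orthant with $y$, so it lies in the same component. Put $F=\operatorname{sp}(y')$. Let $E$ be the linear span of $O_F$, and let $\Psi:E\to\mathbb R^D$ be the linear map that agrees with $\Phi$ on $O_F$.

Call $v\in E$ admissible if $\Psi v\in\{0\}\times[0,\infty)^{m-1}$. For such $v$, the point $y'+\theta v$ with $\theta\ge0$ stays in $X$ as long as it stays in $O_F$. By minimality, none of its nonzero coordinates ever reaches zero. Hence the whole ray lies in $X\cap O_F$.

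If $0\ne v\in\ker\Psi$, both $v$ and $-v$ are admissible and $O_F$ contains a line, which is impossible. So $\Psi$ is injective and $|F|\le D$. If $|F|=D$, then $\Psi$ is onto. As $m\ge2$, there is then a nonzero admissible vector, and the component is unbounded. ∎

### 3.2 Main results

**Theorem 3.7.** *For a network of any depth with excess $k$, the region $C$ has at most $2^{k+m-1}$ components. At most $2^{k+m-2}$ of them are bounded, and this second bound is strict if $k\ge1$.*

*Proof.* Points in different components of $X$ conflict, because each $X\cap O$ is convex. Choose one point in each component by Lemma 3.6 and apply Proposition 3.3. Bounded components of $C$ have bounded images in $X$, so both bounds follow.

For strictness, let $k\ge1$ and suppose first that $e\ne0$. Take an equation in (2) with nonzero right side. Its left side has at most one term for each coordinate, a multiple of $y_i$ or of $\sigma(y_i)$. On a suitable orthant, every term is zero or has the sign opposite to the right side. This orthant misses $X$, so Proposition 3.3 is strict.

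We can always reduce to this case. Write $C=\{\varphi>0\}$, where $\varphi$ is the first score minus the largest other score. Choose a point in each bounded component, and $\delta>0$ with $\varphi>2\delta$ at these points. Lower the first output bias by $\delta$, and perturb a hidden bias so that $e\ne0$. The scores are Lipschitz in the biases, uniformly in $x$. For a small perturbation, the new function therefore satisfies $\varphi-2\delta<\varphi'<\varphi$. The new region lies in $C$ and contains the chosen points, so it has at least as many bounded components. ∎

One hidden layer suffices to match this growth. The construction spends one unit on confining the maxima of the score to the vertices of a simplex. Every further unit or class distinguishes these vertices by one more binary digit.

**Theorem 3.8.** *Let $0<\alpha<1$, $N\ge2$ and $d\ge N+m-3$. There is a network with $m$ classes and one hidden layer of width*
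$$d+\max\{1,\lceil\log_2N\rceil-m+3\}$$
*for which $C$ has at least $N$ bounded components. For $m=2$ this also holds with $\alpha=0$.*

*Proof.* Put $p=\lceil\log_2N\rceil$. Further classes can repeat the score of the second class, so we may assume $m\le p+2$. Put
$$k=p-m+3\ge1,\qquad q=d-m+3\ge N,\qquad M=2p+1.$$
Choose distinct $v_1,\dots,v_N\in\{\pm1\}^p$, and let $c_i$ be the number of negative entries of $v_i$. For $N<i\le q$, put $v_i=0$ and $c_i=1$.

*The network.* Let $E\subset\mathbb R^q\times\mathbb R^p$ be the affine space of all $(t,u)$ with
$$M\sum_it_i-\sum_ju_j=1,\qquad u_j=\sum_iv_{ij}t_i\quad(1\le j<k). \tag{3}$$
Substituting the other equations into the first leaves a positive coefficient on every $t_i$. So the $k$ equations are independent, and $\dim E=q+p-k=d$. Let $x\mapsto y(x)=(t,u)$ be an affine bijection of $\mathbb R^d$ onto $E$. Define
$$g=\sum_ju_j^--M\sum_it_i^--\sum_ic_i\sigma(t_i), \tag{4}$$
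$$r_j=\sigma(u_j)-\sum_i\sigma(v_{ij})\sigma(t_i)\qquad(k\le j\le p).$$
By (1) and (3),
$$(1-\alpha)\Big(\sum_ju_j^--M\sum_it_i^-\Big)=\sum_j\sigma(u_j)-M\sum_i\sigma(t_i)+1 .$$
Thus $g$ and all $r_j$ are affine in $\sigma(y)$.

Let $\rho$ be the maximum of the $m-1$ functions $-r_k,\dots,-r_p,\sum_jr_j$. Then $\rho\ge0$, with equality exactly when all $r_j$ vanish. Give classes $2,\dots,m$ these functions, multiplied by $1+p/\alpha$, as scores. Give the first class the score $g+\delta$. Then
$$C=\{\varphi>-\delta\},\qquad \varphi=g-(1+p/\alpha)\rho .$$
For $m=2$ there are no $r_j$. The second score is then $0$, all terms containing $\rho$ are omitted, and no division by $\alpha$ occurs.

*An upper bound for $\varphi$.* Put
$$T=\sum_it_i^-,\qquad \pi_j=\sum_{i:\,v_{ij}=1}t_i^+,\qquad \nu_j=\sum_{i:\,v_{ij}=-1}t_i^+ .$$
For $j<k$ we have $u_j\ge\pi_j-\nu_j-T$. For $j\ge k$ we have $\sigma(u_j)\ge\pi_j-\alpha\nu_j-\alpha T-\rho$, and $\sigma(u_j)^-=\alpha u_j^-$. In both cases
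$$u_j^-\le(\nu_j-\pi_j)^++T+\rho/\alpha=\nu_j-\min\{\pi_j,\nu_j\}+T+\rho/\alpha .$$
Since $0\le c_i\le p$, we also have
$$\sum_ic_i\sigma(t_i)\ge\sum_j\nu_j+\sum_{i>N}t_i^+-pT .$$
Inserting both estimates into (4) gives
$$\varphi\le-\sum_j\min\{\pi_j,\nu_j\}-\sum_{i>N}t_i^+-T-\rho\le0 . \tag{5}$$

*The zeros of $\varphi$.* Suppose $\varphi=0$. By (5), $t\ge0$, $t_i=0$ for $i>N$, and all $r_j$ vanish. At most one $t_i$ is positive, because two different sign vectors would make some $\min\{\pi_j,\nu_j\}$ positive. Hence $t$ is $\theta$ times the $i$-th unit vector, for some $i\le N$ and $\theta\ge0$. The equations (3) and $r_j=0$ now force
$$u=\theta v_i,\qquad \theta=\Big(M-\sum_jv_{ij}\Big)^{-1}.$$
Conversely, at each of these $N$ points, $\rho=0$ and $g=\theta c_i-c_i\theta=0$.

So $\varphi\le0$ has exactly $N$ zeros. Surround them by disjoint closed balls, and choose $\delta>0$ with $\varphi<-\delta$ on the bounding spheres. Each ball then contains a component of $C$. ∎

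**Corollary 3.9.** *Let $0<\alpha<1$, $N\ge2$ and $d\ge N+m-3$. Let $n_{\min}$ be the least number of hidden units, over all depths, with which $C$ can have at least $N$ bounded components. Then*
$$\max\{1,\lfloor\log_2N\rfloor-m+3\}\le n_{\min}-d\le\max\{1,\lceil\log_2N\rceil-m+3\}.$$
*The two sides agree when $N$ is a power of two.*

*Proof.* The upper bound is Theorem 3.8. A network with a bounded component has $k=n-d$. If $k=0$, it has a single hidden layer with invertible $W_1$, and $C$ is connected by the theorem of Nguyen et al. So $k\ge1$, and Theorem 3.7 gives $N<2^{k+m-2}$. ∎

We next show that the input dimension does not help in creating holes of a given dimension either.

**Theorem 3.10.** *For a network of any depth with excess $k$, and with $D=k+m-1$,*
$$\beta_j(C)\le\binom{2D+2j}{D}\qquad\text{for all }j\ge0 .$$

*Proof.* Assume $C\ne\emptyset$. Let $\mathcal U$ be the set of patterns $F$ with $O_F\cap X\ne\emptyset$. It is closed under passing to larger patterns.

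*Step 1: a cubical model.* Let $Q_F$ be the face of $[-1,1]^n$ on which the $i$-th coordinate is $\pm1$ whenever $\pm i\in F$. The faces $Q_F$ with $F\in\mathcal U$ form a subcomplex $K$ of the cube.

If $Q_G$ meets $O_F$, then $G\subseteq F$, and $Q_G\cap O_F$ contains the centre of $Q_F$. So $K\cap O_F$ is nonempty exactly when $F\in\mathcal U$, and it is then star-shaped.

Let $X_\delta$ be the part of $X$ where $\|y\|_\infty\le1/\delta$ and all $m-1$ inequalities hold with margin at least $\delta$. For small $\delta$, the polytope $X_\delta\cap O_F$ is also nonempty exactly when $F\in\mathcal U$. Every intersection of orthants is some $O_F$, so the covers of $K$ and $X_\delta$ by orthants have the same nerve. The nerve theorem gives $X_\delta\simeq K$. Every compact subset of $X$ lies in some $X_\delta$, and therefore
$$\beta_j(C)=\beta_j(X)\le\beta_j(K).$$

*Step 2: ordering the cells.* Index $z\in\mathbb R^{2n}$ by $\ell\in\{\pm1,\dots,\pm n\}$. Write $Az=\sum_\ell z_\ell A_\ell$ and $R_F=\{z\ge0:\operatorname{supp}z\subseteq F\}$. Then $F\in\mathcal U$ exactly when the closed cone $AR_F$ meets $V$.

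For each $F\in\mathcal U$ choose $z_F\in R_F$ with $Az_F\in V$, and let $Z\subset V$ be the convex hull of the points $Az_F$. There is $\eta>0$ such that $\operatorname{dist}(AR_F,Z)^2\ge\eta$ for all $F\notin\mathcal U$. For a vector $w$ with positive entries, so small that $\langle w,z_F\rangle<\eta$ for all $F\in\mathcal U$, define
$$h(z)=\operatorname{dist}(Az,Z)^2+\langle w,z\rangle,\qquad \mu(F)=\min_{z\in R_F}h(z).$$
The function $h$ is convex and differentiable, and it is coercive on $\{z\ge0\}$. By construction, $\mathcal U=\{F:\mu(F)<\eta\}$.

For any patterns $F,G$, the minimum of $h$ on $R_F\cup R_G$ is a concave function of $w$, and every minimizer is a supergradient of it. A concave function is differentiable almost everywhere. We can thus choose $w$ so that all these minimizers are unique. Then $h$ has a unique minimizer $z(F)$ on $R_F$, and $\mu(F)=\mu(G)$ implies $z(F)=z(G)$.

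The vectors $A_\ell$ with $\ell\in\operatorname{supp}z(F)$ are linearly independent. Otherwise $h$ would be affine on a segment of $R_F$ with midpoint $z(F)$, contradicting uniqueness. Hence $|\operatorname{supp}z(F)|\le D$.

*Step 3: the effect of one level.* Fix $z=z(F)$ with $F\in\mathcal U$, and put
$$B=\operatorname{supp}z,\qquad \Gamma=\{\ell:\partial_\ell h(z)<0\}.$$
The partial derivatives vanish on $B$. So $B\cap\Gamma=\emptyset$, and convexity gives $h(z')\ge h(z)+\langle\nabla h(z),z'\rangle$ for all $z'$. It follows that, for every pattern $G$,
$$G\cap\Gamma=\emptyset\ \Longrightarrow\ \mu(G)\ge h(z), \tag{6}$$
$$z(G)=z\iff B\subseteq G\ \text{ and }\ G\cap\Gamma=\emptyset. \tag{7}$$

Build $K$ by adding cells in increasing order of $\mu$. Each stage is a subcomplex, since enlarging a pattern cannot increase $\mu$. The cells added at level $h(z)$ are described by (7), one coordinate at a time. For a coordinate occurring in $B$ they use one fixed endpoint of $[-1,1]$. For any other coordinate $i$ they use the edge, or an endpoint $\pm1$ with $\pm i\notin\Gamma$.

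The relative cellular chain complex of this level is therefore a tensor product over the coordinates. A coordinate occurring in $B$ contributes $\mathbb Z$ in degree $0$. Any other coordinate $i$ contributes a free complex whose homology is

- $\mathbb Z$ in degree $0$ if neither of $\pm i$ lies in $\Gamma$;
- zero if exactly one does;
- $\mathbb Z$ in degree $1$ if both do.

So the level raises $\beta_j$ by at most one. It can do so only if exactly $j$ coordinates not occurring in $B$ have both signs in $\Gamma$, and the other such coordinates have neither. In that case $|\Gamma|\le2j+D$.

*Step 4: counting levels.* List these levels in increasing order, with pairs $(B_1,\Gamma_1),(B_2,\Gamma_2),\dots$. For $i<l$, the value $\mu(B_i)$ is below the $l$-th level. By (6), $B_i\cap\Gamma_l\ne\emptyset$. The skew Bollobás theorem with $a=D$ and $b=2j+D$ bounds the length of the list by $\binom{2D+2j}{D}$. ∎

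For two classes and one hidden layer, the homology can be computed exactly. Write $C=\{f>0\}$ with
$$f(x)=\sum_{i=1}^na_i\sigma(y_i(x))+c,$$
and let $n_+$ be the number of positive $a_i$. If $n_+=0$, then $f$ is concave and $C$ is convex.

Let $I_i$ be the closed interval between $\alpha a_i$ and $a_i$. Put $J_+=\prod_{a_i>0}I_i$ and $J_-=\prod_{a_i\le0}I_i$. The *dual polytope* of the network is
$$\Pi=\{s\in J_+\times J_-:\ W_1s=0,\ \langle b_1,s\rangle+c\le0\}.$$
It has dimension at most $k$ and may be empty. Let $S$ be its projection to $J_+$. Let $\Pi_+$ be the part of $\Pi$ that projects to $\partial J_+$, which is a union of faces of $\Pi$.

**Theorem 3.11.** *For two classes, one hidden layer and $n_+\ge1$,*
$$C\simeq(\operatorname{int}J_+)\setminus S\qquad\text{and}\qquad\tilde H_j(C)\cong H^{\,n_+-1-j}(\Pi,\Pi_+)\quad(j\ge0).$$

*Proof.* The term $a_i\sigma(t)$ is the maximum of $st$ over $s\in I_i$ if $a_i>0$, and the minimum otherwise. Hence $f(x)=\max_{u\in J_+}G(x,u)$, where
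$$G(x,u)=\min_{s\in\{u\}\times J_-}\big(\langle x,W_1s\rangle+\langle b_1,s\rangle+c\big).$$
This function is continuous, concave in $x$ and affine in $u$. Apply Proposition 3.4 to both projections of $\{(x,u)\in\mathbb R^d\times\operatorname{int}J_+:G(x,u)>0\}$. This gives
$$C\simeq\{u\in\operatorname{int}J_+:G(x,u)>0\text{ for some }x\}.$$

If $u\in S$, then $G(x,u)\le0$ for all $x$. If $u\notin S$, the compact convex set
$$\{(W_1s,\langle b_1,s\rangle+c):s\in\{u\}\times J_-\}$$
misses the ray $\{0\}\times(-\infty,0]$. Some linear functional $(x,\theta)$ is then positive on this set and nonpositive on the ray, so $\theta\ge0$. By compactness we may increase $\theta$ slightly, and then $G(x/\theta,u)>0$. This proves the first claim.

Alexander duality in the sphere $J_+/\partial J_+$ now gives
$$\tilde H_j(C)\cong H^{\,n_+-1-j}(S,S\cap\partial J_+).$$
The projections $\Pi\to S$ and $\Pi_+\to S\cap\partial J_+$ are onto and have convex fibres. The second claim follows from the Vietoris–Begle theorem and the five lemma. ∎

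**Corollary 3.12.** *Consider two classes and one hidden layer with excess $k\ge1$.*

1. *The reduced homology of $C$ vanishes outside the degrees $n_+-k-1,\dots,n_+-1$. For fixed $k$, we have $\sum_j\beta_j(C)=O(d^{\lfloor k/2\rfloor})$.*
2. *The region $C$ has at most $2^k$ components, and at most $2^{k-1}$ bounded ones.*

*Consequently, for $2\le N\le d+1$, the least width that gives at least $N$ bounded components is exactly $d+1+\lceil\log_2N\rceil$.*

*Proof.* We may assume $n_+\ge1$. The cellular cochains of $(\Pi,\Pi_+)$ lie in degrees $0,\dots,k$ and are generated by faces of $\Pi$. This polytope has at most $2n+1\le2(d+k)+1$ facets, so the upper bound theorem gives part 1.

Each point of $(\operatorname{int}J_+)\setminus S$ lies in an open half-space that misses $S$. Such a half-space contains a vertex of $J_+$. Two half-spaces containing the same vertex meet inside $\operatorname{int}J_+$. Hence $\beta_0(C)\le2^{n_+}$. If $n_+>k$, then $S$ lies in a hyperplane, and so $\beta_0(C)\le2$. In either case $\beta_0(C)\le2^k$.

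Now suppose there is a bounded component, so that $n=d+k$. If $n_+\le k-1$ we are done. Otherwise at most $d$ units have $a_i\le0$. Their weight vectors must span $\mathbb R^d$. If they did not, $f$ would be convex on all lines in some direction, and every point of $C$ would lie on a ray in $C$.

These units therefore vanish at a common point $x_0$, and $f$ is convex on every ray from $x_0$. For $x\in C\setminus\{x_0\}$, either the segment $[x_0,x]$ or the ray beyond $x$ lies in $C$. So every bounded component contains $x_0$, and there is only one. This proves part 2.

The last statement follows from part 2 and Theorem 3.8, since Theorem 3.7 excludes $k=0$. ∎

For $k=1$, part 2 recovers the theorem of Grigsby & Lindsey without a genericity assumption.

## 4 Illustration and Discussion

We now examine the role of depth and of the activation function, the sharpness of the bounds, and a consequence for paths inside a decision region.

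### 4.1 Why does the excess count all hidden layers?

Let $\alpha>0$. If $\operatorname{rank}W_1=n_1$, then $C$ is homeomorphic to $C'\times\mathbb R^{d-n_1}$, where $C'$ is the decision region of the remaining layers. So full-rank pyramidal layers at the beginning of a network can be removed before applying the bounds on $\beta_j$. Removing all hidden layers leaves a convex set, which is the case treated by Nguyen et al.

Narrow layers after a wide one cannot be ignored. For $2\le N=2^p\le d+1$, the architecture $(d,\,d+1,\,p+1,\,2)$ already gives $N$ bounded components.

To see this, let the first pre-activations $t$ range over $\sum_it_i=1$. Put $u_j=\sum_iv_{ij}\sigma(t_i)$ in the second layer, and define $g$ by (4). We still have $u_j\ge\pi_j-\nu_j-T$, so (5) holds for $\varphi=g$ with $\rho=0$. The zeros of $g$ are the first $N$ unit vectors.

By (1), $g$ is the sum of $\sum_j\sigma(u_j)/(1-\alpha)$ and an affine function of $\sigma(t)$. One more unit in the second layer, with a large bias, transmits this affine function on any given bounded set. The argument with disjoint balls then applies.

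### 4.2 Does the bound hold for sigmoid, ELU or softplus?

For one hidden layer, Nguyen et al. (2018, Theorem 3.11) prove connectedness at $k=0$ for every continuous, strictly increasing activation. The dimension-free bound for positive $k$ does not share this generality. In both examples below, $t\in\mathbb R^{d+1}$ ranges over the hyperplane $\sum_it_i=1$.

For the logistic sigmoid $\tau$, take
$$C=\Big\{t:\sum_i\tau(t_i)<2\tau\big(\tfrac1{d+1}\big)\Big\}.$$
The largest coordinate of $t$ is at least $1/(d+1)$, so on $C$ it is attained only once. Its index is therefore constant on each component. Every index occurs: if $t_i=1+dR$ and the other coordinates equal $-R$, the sum tends to $1$ as $R\to\infty$, while the threshold exceeds $1$. Thus $k=1$ gives at least $d+1$ components.

Now let $\tau$ be ELU or softplus. It is $1$-Lipschitz, and on $[-1,0]$ it is strictly convex with $|\tau|\le1$. Choose distinct $v_1,\dots,v_{d+1}\in[-1,0]$, and put $T=\sum_it_i^+-1\ge0$ and
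$$\varphi(t)=\tau\Big(\sum_iv_it_i\Big)-\sum_i\tau(v_i)t_i^+-4T .$$
The point $t'=t^+/(1+T)$ lies in the standard simplex, with $\|t^+-t'\|_1=T$ and $\|t-t'\|_1\le2T$. Hence $\varphi(t)\le\varphi(t')-T$. By Jensen's inequality, $\varphi\le0$, with equality exactly at the $d+1$ vertices.

Replace each $t_i^+$ by $\tau(Rt_i)/R$, which converges to it uniformly as $R\to\infty$. The argument with disjoint balls survives a small uniform change. Thus $k=2$ gives at least $d+1$ bounded components.

### 4.3 The bounds are tight: more components and higher Betti numbers

Corollary 3.9 requires $N$ to be at most about $d$. Its leading term remains correct for much larger $N$.

For two classes, add $s$ copies of the function $\varphi$ from Theorem 3.8, each with $2^p$ zeros, in disjoint groups of at least $2^p$ variables. The sum is nonpositive, has $2^{ps}$ zeros and has excess $s(p+1)$.

Let $N\to\infty$ with $\log N=o(d)$. Choose $p\to\infty$ so slowly that $p=o(\log N)$ and $2^p\log_2N\le d$, and take $s=\lceil(\log_2N)/p\rceil$. Together with Theorem 3.7, this gives, for each fixed $m$,
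$$n_{\min}=d+(1+o(1))\log_2N .$$

For the higher Betti numbers, we show that every polytope with marked facets occurs in Theorem 3.11.

**Proposition 4.1.** *Let $0<\alpha<1$. Let $P\subset\mathbb R^k$ be a polytope of dimension $k\ge1$ with $n$ facets, and let $P_+$ be the union of $n_+\ge1$ of them. There is a binary network on $\mathbb R^{n-k}$ with one hidden layer of width $n$, excess $k$ and $n_+$ positive coefficients, such that $(\Pi,\Pi_+)$ is affinely isomorphic to $(P,P_+)$.*

*Proof.* Translate $P$ far in a direction parallel to no facet. The $i$-th facet inequality then reads $\ell_i\le1$ or $\ell_i\ge1$, for a linear form $\ell_i$ with $\alpha<\ell_i<1/\alpha$ on $P$.

Put $a_i=1$ for the facets in $P_+$ and $a_i=-1$ for the others. Let $s_i=a_i\ell_i$ in the case $\ell_i\le1$, and $s_i=\alpha a_i\ell_i$ in the case $\ell_i\ge1$. The condition $s_i\in I_i$ consists of the facet inequality and a second inequality that is strict on $P$.

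The linear map $s:\mathbb R^k\to\mathbb R^n$ is injective because $P$ is bounded. Choose $W_1$ with kernel $s(\mathbb R^k)$, and put $b_1=0$ and $c=0$. Then $(\Pi,\Pi_+)=(s(P),s(P_+))$. ∎

For $k\ge2$, take a product of $r=\lfloor k/2\rfloor$ polygons, each with $g\ge3$ pairwise disjoint marked edges. If $k$ is odd, multiply by an unmarked segment. The cohomology of a polygon relative to its marked edges is $\mathbb Z^{g-1}$, in degree one. The Künneth formula and Theorem 3.11 give
$$\beta_j(C)=(g-1)^r\qquad\text{for }j=r(g-1)-1 .$$
With $d+k$ facets in total, one can take $g=\lfloor(d+k-2)/(2r)\rfloor$. So the order $d^{\lfloor k/2\rfloor}$ in Corollary 3.12 is attained. The example also shows that the bound in Theorem 3.10 has to grow polynomially in $j$.

### 4.4 Relation to adversarial paths

Fawzi et al. (2018) and Nguyen et al. (2018) connect images of the same class by a few straight segments inside a decision region. For networks of small excess, the number of segments needed is bounded independently of the number of pixels.

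**Proposition 4.2.** *Any two points in a component of $C$ are joined inside $C$ by a polygonal path with at most $2^{k+m}+1$ segments.*

*Proof.* The convex sets $\{x\in C:y(x)\in O\}$ form a finite closed cover of $C$. Two points $x,x'$ of one component are therefore linked by a chain of these sets in which neighbours intersect. By Lemma 3.6, each such intersection contains a point with at most $D$ nonzero pre-activations.

We obtain a sequence $x,x_1,\dots,x_s,x'$ in $C$ in which every $y(x_i)$ has at most $D$ nonzero entries and the pre-activations of neighbours do not conflict. The segments between neighbours lie in $C$. If $s$ is minimal, then $y(x_1),y(x_3),\dots$ conflict pairwise. Proposition 3.3 gives $\lceil s/2\rceil\le2^D$, so $s+1\le2^{k+m}+1$. ∎

## 5 Conclusion

For ReLU and leaky ReLU networks, the number of hidden units beyond the input dimension and the number of classes together bound every Betti number of a decision region. In high dimension, one more leaky ReLU unit doubles the attainable number of bounded components, and a single hidden layer achieves this rate.

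Two gaps remain. When $N$ is not a power of two, Corollary 3.9 can leave one unit undecided, which we have closed only for two classes and one hidden layer. The best exponent of $j$ in Theorem 3.10 lies between $\lfloor k/2\rfloor$ and $k+m-1$, and we have not determined it.

## Appendix

**Proof of Proposition 3.3.** Each vector lies in at least $2^{n-s}$ of the $2^n$ orthants, and no orthant contains two of the vectors. So $N2^{n-s}\le2^n$, with strict inequality if some orthant is unused. ∎

**Proof of Proposition 3.4.** Since $U$ is open, the projection has a constant local section near each point of its open image. The fibres are convex, so a partition of unity combines these into a continuous map $s$ with $(x,s(x))\in U$. The homotopy $(x,u)\mapsto(x,(1-\theta)u+\theta s(x))$ is a deformation retraction of $U$ onto the graph of $s$, which is homeomorphic to the image. ∎
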